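\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bn}{\bm n}
\newcommand{\bk}{\bm k}
\newcommand{\bz}{\bm z}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Local Reconstruction Without Oversampling in Multidimensional Shift-Invariant Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
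\maketitle

\begin{abstract}
Compactly supported synthesis kernels are usually obtained by oversampling. We prove that this oversampling can be removed in every dimension. Suppose that a shift-invariant space with finitely many stable generators has a reconstruction formula with local channels, such as values, derivatives or local averages, and with compactly supported kernels in the space. Then a periodic subset of the same samples has exactly the critical rate and still gives stable reconstruction with compactly supported kernels. In fixed dimension, the period is polynomial in the support size and the number of generators. In particular, every continuous compactly supported generator with linearly independent shifts, separable or not, admits local Lagrange interpolation on a periodic set. In one and two dimensions, every stable local system for compactly supported generators contains a critical-rate subsystem with exponentially decaying kernels. In every dimension, stable periodic sampling at the critical rate is possible for an open dense set of continuous generators in the Wiener amalgam space. The selected patterns need not be Cartesian, and their condition numbers are not controlled.
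\end{abstract}

\begin{IEEEkeywords}
Critical sampling, derivative sampling, filter banks, local Lagrange interpolation, multichannel sampling, polyphase matrix, shift-invariant spaces.
\end{IEEEkeywords}

\section{Introduction}
A sampling formula has two costs: the rate at which samples are taken, and the number of samples needed to evaluate the signal at one point. Shannon's formula \cite{Shannon} is optimal in the first respect and poor in the second. Spline and wavelet spaces replace the sinc function by a compactly supported generator \cite{AG}. Their synthesis kernels, however, come from inverting a filter, and usually still have infinite support.

Multichannel sampling offers more freedom. It originates with Papoulis \cite{Papoulis}, was extended to shift-invariant spaces by Unser and Zerubia \cite{UZ}, and was developed in several variables by Garc\'ia and P\'erez-Villal\'on \cite{GP}. Ghosh, Mulleti and Seelamantula \cite{GMS} recently gave a polyphase formulation for $K$ shifts and $M$ derivative orders on a lattice of index $P$. Recovery is stable when the $KM\times P$ polyphase matrix has uniform singular-value bounds, which requires $KM\ge P$. For their two non-separable generators this condition is checked numerically, with $KM=2P$. Their criterion leads to an existence question. Can the channels be chosen so that there are exactly $P$ of them, and can the kernels be compactly supported at the same time?

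In one variable, Djokovic and Vaidyanathan \cite{DV} showed that periodic nonuniform sampling and oversampling can produce compactly supported kernels. Garc\'ia, Hern\'andez-Medina and P\'erez-Villal\'on \cite{GHP1,GHP2} gave Smith-form and matrix-pencil criteria for such kernels, with oversampling factors as small as $1+1/P$. Sun and Zhou \cite{SZ} characterized local sampling sequences for univariate splines. Q.~Sun \cite{Sun} characterized the periodic sets that allow local reconstruction, and proved their existence at sufficiently high density and, for univariate refinable generators, at twice the critical rate.

In several variables the evidence favors oversampling. Law, Fossum and Do \cite{LFD} proved that a generic $N\times P$ polynomial matrix in $d$ variables has a finite impulse response (FIR) left inverse precisely when $N\ge P+d$. Even stability is delicate when $N=P$, since for $d\ge2$ a determinant can have zeros on the frequency torus that survive all small perturbations. The guarantees for random periodic patterns in \cite{ACR} use logarithmic oversampling, and signals bandlimited to a disk have no complete interpolating set at all \cite{OC}. Local interpolation at the critical rate is known for particular spline spaces, through constructions that use their piecewise polynomial structure; see, for example, \cite{NRSZ}. We know of no earlier existence theorem for general generators or for prescribed channels.

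We keep the channels fixed, enlarge the period, and discard samples. The results are the following.
\begin{enumerate}
\item[(i)] In every dimension, a formula with local channels and compactly supported kernels in the signal space can be thinned to the critical rate, with kernels that are again compactly supported (Theorem~\ref{thm:main}).
\item[(ii)] A finitely and stably generated space of continuous functions admits periodic local Lagrange interpolation if and only if it has compactly supported generators with linearly independent shifts (Theorem~\ref{thm:lagrange}).
\item[(iii)] For $d\le2$, compactly supported generators and local channels, every stable system contains a stable critical-rate subsystem (Theorem~\ref{thm:plane}). This fails for a pair of exponentially decaying generators in the plane.
\item[(iv)] In every dimension, an open dense set of continuous generators in the Wiener amalgam space admits periodic sampling at the critical rate. For these generators, every sufficiently dense irregular set contains a complete interpolating set (Theorem~\ref{thm:generic}).
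\end{enumerate}

These results rest on an algebraic fact: if a Laurent polynomial matrix has constant rank, then the shifts of its rows contain a \emph{periodic} basis of their linear span (Theorem~\ref{thm:select}). The proof is constructive. It borrows the monic change of variables used in proofs of the Quillen--Suslin theorem \cite{Swan} and the Hankel matrix of realization theory over rings \cite{Sontag}. The new step is to select both rows and columns of this Hankel matrix, which has one variable fewer. The rows tell us which samples to add to a square system, and the columns tell us which to remove.

Section II sets up the model. Section III proves (i) and (ii) and gives examples, Section IV proves (iii) and (iv), and Section V lists what remains open.

\section{Preliminaries and Sampling Model}

\subsection{Notation and Laurent matrices}
Write $[N]=\{1,\dots,N\}$, $\C_*=\C\setminus\{0\}$, and let $\T$ be the unit circle. Let
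$$R=\C[z_1^{\pm1},\dots,z_d^{\pm1}]$$
be the ring of Laurent polynomials, with $R=\C$ for $d=0$. It has unique factorization, and its units are the nonzero multiples of monomials. By the Nullstellensatz, elements with no common zero in $\C_*^d$ generate the unit ideal.

Let $A$ be an $N\times N'$ matrix over $R$, with entries $\sum_{\bk}a_{ji}[\bk]\bz^{\bk}$ and rows $v_1,\dots,v_N$. The same letter in sans serif denotes the infinite matrix
$$\mathsf A_{(j,\bn),(i,\bk)}=a_{ji}[\bk-\bn].$$
This correspondence respects products. The matrix $\mathsf A$ is \emph{banded}, meaning that its entries vanish when $|\bk-\bn|$ is large. Its row $(j,\bn)$ lists the coefficients of $\bz^{\bn}v_j$, and we identify the two.

Spans, independence and bases of rows always refer to finite complex linear combinations. Thus the rows of $\mathsf A$ span the \emph{row module} $\sum_jRv_j$ of $A$.

A set $S\subset[N]\times\Z^d$ has \emph{period} $L$ if it is invariant under translation by $L\Z^d$. The submatrix of $\mathsf A$ with rows in $S$ is denoted by $\mathsf A_S$. We call $S$ a \emph{row basis} of $A$ if these rows form a basis of the row module. Column bases are defined in the same way; they are the row bases of $A(\bz^{-1})^{\mathrm T}$. Finally, $A$ has \emph{constant rank} $r$ if $A(\bzeta)$ has rank $r$ for every $\bzeta\in\C_*^d$.

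\subsection{Shift-invariant spaces}
Functions $\phi_1,\dots,\phi_r\in L^2(\R^d)$ are \emph{stable generators} of a closed subspace $V$ if their integer shifts form a Riesz basis of $V$. Every $f\in V$ then has a unique expansion
\begin{equation}\label{eq:f}
f=\sum_{i=1}^r\sum_{\bk\in\Z^d}c_i[\bk]\,\phi_i(\cdot-\bk),
\end{equation}
and $\|f\|$ is equivalent to $\|c\|_{\ell^2}$. All spaces $V$ below are of this kind.

Compactly supported functions have \emph{linearly independent shifts} if the sum \eqref{eq:f} vanishes only for $c=0$, with no growth restriction on $c$. This property implies stability \cite{JM}.

\subsection{A sample selection problem}
A \emph{channel} is a linear functional $\mu$ on $V$ such that $f\mapsto(\mu(f(\cdot+\bn)))_{\bn}$ is bounded from $V$ to $\ell^2(\Z^d)$. It is \emph{local} if there is a ball such that $\mu(f)=0$ whenever $f\in V$ vanishes on that ball. Values $f(\btau)$, derivatives $\mathcal D^{\boldsymbol\alpha}f(\btau)$ and outputs of compactly supported filters are local whenever they are channels.

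Channels $\mu_1,\dots,\mu_N$ produce the samples
$$y_j[\bn]=\mu_j(f(\cdot+\bn)),\qquad (j,\bn)\in[N]\times\Z^d.$$
We write $\mathcal Yf=y$, and call the system \emph{stable} if $\mathcal Y$ is bounded below. The model of \cite{GMS} is the case $r=P$, $N=KM$, after regarding $P$ shifts of the generator as separate generators and rescaling the axes.

If the generators are compactly supported and the channels are local, then
\begin{equation}\label{eq:poly}
\mathcal Yf=\mathsf Ac,\qquad a_{ji}[\bk]=\mu_j(\phi_i(\cdot-\bk)),
\end{equation}
where the \emph{polyphase matrix} $A$ is an $N\times r$ matrix over $R$. Stability then means that $A$ has rank $r$ on $\T^d$.

A \emph{local reconstruction formula} is an identity in $L^2$,
\begin{equation}\label{eq:local}
f=\sum_{j=1}^N\sum_{\bn\in\Z^d}y_j[\bn]\,\psi_j(\cdot-\bn),\qquad f\in V,
\end{equation}
with local channels and compactly supported kernels $\psi_j\in V$.

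A set $S\subset[N]\times\Z^d$ of period $L$ is itself a multichannel system on $L\Z^d$, with one channel for each coset in $S$. Its polyphase matrix has $rL^d$ columns. We call $S$ \emph{critical} if $\mathcal Y_Sf=y|_S$ is an isomorphism of $V$ onto $\ell^2(S)$. The polyphase matrix is then invertible almost everywhere, hence square. So $S$ has exactly $rL^d$ channels, or $r$ samples per unit volume, which is the least rate that allows recovery. For point samples, a set $\Lambda\subset\R^d$ is \emph{complete interpolating} if $f\mapsto f|_\Lambda$ is an isomorphism of $V$ onto $\ell^2(\Lambda)$.

Our problem is to find a critical set inside a given oversampled system.

\section{Critical-Rate Local Reconstruction via Polyphase Analysis}
We first solve the selection problem for Laurent matrices, by induction on the number of variables, and then return to sampling.

\subsection{Matrices of Constant Rank}
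Let $A$ have constant rank $r\ge1$. Denote by $A_{I,I'}$ its $r\times r$ submatrix with rows $I$ and columns $I'$. The matrix of all $r\times r$ minors has rank one over the fraction field of $R$. Divide one of its nonzero columns by the greatest common divisor of its entries, and call the result $(\alpha_I)$. Unique factorization gives
\begin{equation}\label{eq:plucker}
\det A_{I,I'}=\alpha_I\beta_{I'},\qquad \alpha_I,\beta_{I'}\in R.
\end{equation}
Since the rank is constant, the $\alpha_I$ have no common zero in $\C_*^d$.

The \emph{width} of $A$ is the least integer $b\ge2$ such that the exponents of all the $\alpha_I$ lie in one translate of $\{0,\dots,b-1\}^d$. A zero matrix is given width $2$. Highest and lowest degrees in each variable add under multiplication. Hence, if the exponents of all entries of $A$ lie in one cube of integer side $\ell$, then
\begin{equation}\label{eq:width}
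\operatorname{width}(A)\le\max\{2,\ r\ell+1\}.
\end{equation}

\begin{lem}\label{lem:inverse}
Let $A$ have constant rank.
\begin{enumerate}
\item[(a)] There is a matrix $B$ over $R$ with $ABA=A$.
\item[(b)] If $S$ is a periodic row basis, then $\mathsf A=\mathsf U\mathsf A_S$ for a periodic banded matrix $\mathsf U$. For every $B$ as in (a), $\mathsf A_S\mathsf B\mathsf U=\Id$.
\item[(c)] If $D$ is a periodic column basis, then restriction to $D$ maps the row module bijectively onto the finitely supported sequences on $D$.
\end{enumerate}
\end{lem}
\begin{proof}
Rank zero is trivial. Otherwise, a rank factorization over the fraction field shows that
$$A_{\cdot,I'}\operatorname{adj}(A_{I,I'})A_{I,\cdot}=\det(A_{I,I'})\,A.$$
The left side has the form $AB_{I,I'}A$ with $B_{I,I'}$ over $R$. Some $R$-linear combination of the minors equals $1$, which gives (a).

Every row of $\mathsf A$ is a unique finite combination of the rows in $S$. By uniqueness, the coefficient matrix $\mathsf U$ is periodic. It has finitely many rows modulo the period, so it is banded. By (a), $(\mathsf A_S\mathsf B\mathsf U)\mathsf A_S=\mathsf A_S$, and independence of the rows of $\mathsf A_S$ gives (b).

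For (c), let $\mathsf A^D$ consist of the columns in $D$. The transpose of (b) gives banded matrices $\mathsf U',\mathsf U''$ with $\mathsf A=\mathsf A^D\mathsf U'$ and $\mathsf U''\mathsf A^D=\Id$. The first identity gives injectivity. By the second, the rows of $\mathsf U''\mathsf A$ restrict to the unit sequences on $D$.
\end{proof}

\subsection{Reduction by One Variable}\label{sec:reduce}
Let $d\ge1$, let $A$ have constant rank $r\ge1$, and let $F$ be its row module. Number the rows so that $v_1,\dots,v_r$ are independent over $R$, and put $p=\alpha_{[r]}\ne0$.

Fix an integer $b\ge\operatorname{width}(A)$ and change exponents by
\begin{equation}\label{eq:shear}
\bn\mapsto\big(n_1,\dots,n_{d-1},\ n_d+bn_{d-1}+\dots+b^{d-1}n_1\big).
\end{equation}
This automorphism of $\Z^d$ preserves every lattice $L\Z^d$. The corresponding substitution preserves $\C_*^d$ and $\T^d$. Write the new variables as $\bz=(\bz',u)$, and let $R'$ be the Laurent ring in $\bz'$.

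The last coordinate in \eqref{eq:shear} is injective on each translate of $\{0,\dots,b-1\}^d$. Therefore distinct terms of $p$ have distinct degrees in $u$. After dividing all the $\alpha_I$ by the lowest term of $p$, we have
\begin{equation}\label{eq:monic}
p=1+p_1u+\dots+p_mu^m,\qquad p_i\in R',
\end{equation}
where the highest coefficient is a unit; $m=0$ is allowed. Put $w=b^d-1$. In every $\alpha_I$, the exponents of $u$ now lie in $[-w,w]$, and those of the other variables lie in $[-(b-1),b-1]$. In particular, $m\le w$.

Express the rows in terms of the first $r$:
$$v_j=\sum_{i=1}^rX_{ji}v_i,$$
where $X$ has rational entries and its top block is the identity. By \eqref{eq:plucker}, the maximal minors of $X$ are $\alpha_I/p$. Each nonzero entry of $X$ is, up to sign, one of these minors. Identifying elements of $F$ with their coordinates with respect to $v_1,\dots,v_r$, we obtain
$$R^r\subset F\subset p^{-1}R^r.$$

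Both extreme coefficients of $p$ are units. We may therefore expand $1/p$ as a formal series over $R'$ in increasing powers of $u$, and also in decreasing powers. Each $x\in F$ thus has two expansions, $x^+$ and $x^-$ respectively. We regard them as arrays indexed by $(i,\bn)\in[r]\times\Z^d$, and call $n_d$ the \emph{level}. Both arrays are finitely supported on each level. The array $x^+$ vanishes on all sufficiently low levels, and $x^-$ on all sufficiently high levels. Define
$$Jx=x^+-x^-,\qquad Q=JF.$$
The map $J$ is $R$-linear. Also set
$$F_0=\operatorname{span}\{\bz^{\bn}v_j:\ j\in[N],\ 0\le n_d\le w\}.$$

\begin{lem}\label{lem:jump}
The following statements hold.
\begin{enumerate}
\item[(a)] $\ker J=R^r$ and $pQ=0$.
\item[(b)] An element of $Q$ that vanishes on $w+1$ consecutive levels is zero.
\item[(c)] $JF_0=Q$.
\item[(d)] If $x\in F_0$, then $x^+$ vanishes below level $-w$ and $x^-$ vanishes above level $2w$.
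\end{enumerate}
\end{lem}
\begin{proof}
If $x\in R^r$, both expansions equal $x$. Conversely, if $x^+=x^-$, then this array is finitely supported, and $px^+=px$ gives $x=x^+\in R^r$. Since $pF\subset R^r$, we get $pQ=0$.

This last identity is a recurrence of order $m\le w$ between levels. By \eqref{eq:monic} it can be solved in both directions, which proves (b). For the same reason, $1,u,\dots,u^w$ generate $R/pR$ over $R'$, which proves (c).

The two expansions of $1/p$ contain only nonnegative and only nonpositive powers of $u$, respectively. The bounds on the exponents of the $\alpha_I$ now give (d).
\end{proof}

Restrict the arrays $J(\bz^{\bn}v_j)$, $0\le n_d\le w$, to the levels
\begin{equation}\label{eq:window}
2w+1,\ \dots,\ 3w+1.
\end{equation}
These restrictions are the rows of an infinite matrix $\mathsf H$. It comes from a finite matrix $H$ over $R'$, whose entry in row $(j,k)$ and column $(i,l)$ is the coefficient of $u^l$ in the $i$th component of $J(u^kv_j)$. Up to the order of its rows, $H$ is a block Hankel matrix. By Lemma~\ref{lem:jump}(b) and (c), restriction to the levels \eqref{eq:window} identifies $Q$ with the row module of $H$.

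\begin{lem}\label{lem:hankel}
The matrix $H$ has constant rank $m$. Both $H$ and $H(\bz'^{-1})^{\mathrm T}$ have width at most $b^{2d+4}$.
\end{lem}
\begin{proof}
Fix $\bzeta'\in\C_*^{d-1}$, put $R_1=\C[u^{\pm1}]$, and let a bar denote the substitution $\bz'=\bzeta'$. The extreme coefficients of $p$ remain nonzero, so this substitution commutes with both expansions. Let $\bar F$ be the $R_1$-module generated by the rows of $\bar X$. The proof of Lemma~\ref{lem:jump}(a)--(c) applies to $\bar F$. It identifies the row space of $H(\bzeta')$ with $\bar F/R_1^r$.

Since $R_1$ is a principal ideal domain, $\bar F$ is free of rank $r$. Let the rows of a rational $r\times r$ matrix $G$ be an $R_1$-basis, and write $\bar X=YG$. The rows of $Y$ generate $R_1^r$, so its maximal minors are coprime. The $\bar\alpha_I$ have no common zero, so they are coprime too. The identities
$$\det Y_I\,\det G=\bar\alpha_I/\bar p$$
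therefore show that $\bar p\det G$ is a unit.

Since $Y_{[r]}G=\Id$, the determinant of $Y_{[r]}$ is a unit times $\bar p$. In the basis $G$, the quotient $\bar F/R_1^r$ is the quotient of $R_1^r$ by the rows of $Y_{[r]}$. By the Smith form, its dimension is $\dim R_1/\bar pR_1=m$.

For the widths, put $L_0=4w+2$. By Lemma~\ref{lem:jump}(d), the entries of $H$ come from the increasing expansions alone. They involve the coefficient of $u^i$ in $1/p$ only for $i\le4w+1$. That coefficient is a sum of products of at most $i$ of the $p_k$, so its exponents are at most $i(b-1)$ in modulus. The exponents in $H$ are thus at most $L_0(b-1)$ in modulus. By \eqref{eq:width}, both widths are at most
$$\max\{2,\ 2mL_0(b-1)+1\}\le8b^{2d+1}\le b^{2d+4}.$$
\end{proof}

Suppose now that $D$ is a column basis of $H$ with period $L_D$. We view $D$ as a subset of $[r]\times\Z^d$ lying in the levels \eqref{eq:window}. With $L_0=4w+2$ and $\bm e_d$ the last coordinate vector, put
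$$D_k=D+kL_0\bm e_d,\qquad S_0=([r]\times\Z^d)\setminus\bigcup_{k\in\Z}D_k.$$
Thus $S_0$ consists of the samples of the first $r$ channels, with some removed along parallel slabs. The next lemma says that what these samples fail to determine splits into uncoupled copies of $Q$, one between each pair of consecutive slabs.

\begin{lem}[\bf Decoupling]\label{lem:cut}
There is a linear map $\Theta:F\to\bigoplus_{k\in\Z}Q$ with the following properties.
\begin{enumerate}
\item[(a)] The rows of $\mathsf A$ indexed by $S_0$ form a basis of $\ker\Theta$.
\item[(b)] If $x\in u^{kL_0}F_0$, then $\Theta x$ equals $Jx$ in position $k$ and zero elsewhere.
\item[(c)] $\Theta$ commutes with multiplication by $(\bz')^{\bn'}$ for $\bn'\in L_D\Z^{d-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:hankel} and \ref{lem:inverse}(c), restriction is a bijection from $Q$ onto the finitely supported sequences on $D$. Since $uQ=Q$, the same holds for every $D_k$. For $x\in F$, let $\sigma_kx$ be the unique element of $Q$ that agrees with $x^+$ on $D_k$.

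If $x^+$ vanishes on $D_k$, then $\sigma_kx=0$. If $x^-$ vanishes on $D_k$, then $\sigma_kx=Jx$. Hence $\sigma_kx=0$ for all sufficiently negative $k$, and $\sigma_kx=Jx$ for all sufficiently large $k$. The sequence
$$\Theta x=(\sigma_kx-\sigma_{k-1}x)_{k\in\Z}$$
therefore has finitely many nonzero terms.

We have $\Theta x=0$ exactly when all $\sigma_kx$ vanish, that is, when $x^+$ vanishes on every $D_k$. In that case $Jx=0$ as well, so $x\in R^r$. Thus $\ker\Theta$ consists of the elements of $R^r$ whose coefficients are supported in $S_0$. The monomial basis of $R^r$ corresponds to the rows $\bz^{\bn}v_i$, $i\le r$. This proves (a).

Let $x\in F_0$. The sets $D_k$ with $k\le-1$ lie below level $-w$, and those with $k\ge0$ lie above level $2w$. By Lemma~\ref{lem:jump}(d), $\sigma_kx=0$ for $k\le-1$ and $\sigma_kx=Jx$ for $k\ge0$. This is (b) for $k=0$, and translation gives the other cases. Property (c) follows from the periodicity of $D$ and the uniqueness of $\sigma_kx$.
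\end{proof}

Define $\kappa_0=0$ and $\kappa_d=(d+2)(4\kappa_{d-1}+1)$.

\begin{thm}[\bf Periodic row bases]\label{thm:select}
Every Laurent polynomial matrix of constant rank in $d$ variables has a periodic row basis. If its width is at most $b$, the period can be chosen to be at most $b^{\kappa_d}$.
\end{thm}
\begin{IEEEproof}
For $d=0$ this is linear algebra, and for rank zero we take the empty set. Otherwise, use the construction above. By Lemma~\ref{lem:hankel} and induction, $H$ has a row basis $C$ and a column basis $D$, with periods
$$L_C,\ L_D\le b^{(2d+4)\kappa_{d-1}}.$$
View $C$ as a subset of $[N]\times\Z^d$ in the levels $0,\dots,w$. The arrays $J(\bz^{\bn}v_j)$, $(j,\bn)\in C$, form a basis of $Q$. In particular, $C$ uses only indices $j>r$. Set
\begin{equation}\label{eq:S}
S=S_0\cup\bigcup_{k\in\Z}(C+kL_0\bm e_d).
\end{equation}
By Lemma~\ref{lem:cut}(b) and $uQ=Q$, the map $\Theta$ takes the rows in $C+kL_0\bm e_d$ to a basis of the $k$th copy of $Q$. By Lemma~\ref{lem:cut}(a), the rows in $S_0$ form a basis of its kernel. Hence $S$ is a row basis of $A$. It has period $L_0L_CL_D$, and $L_0\le b^{d+2}$ gives the stated bound.
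\end{IEEEproof}

\subsection{Reconstruction Theorems}
We can now prove the main result. It does not require the generators themselves to be compactly supported.

\begin{thm}[\bf Removal of oversampling]\label{thm:main}
Let $V\subset L^2(\R^d)$ have $r$ stable generators and a local reconstruction formula \eqref{eq:local}. Then there is a critical set $S\subset[N]\times\Z^d$, of some period $L$, such that
\begin{equation}\label{eq:critical}
f=\sum_{(j,\bn)\in S}y_j[\bn]\,\Psi_{j,\bn},\qquad f\in V.
\end{equation}
The kernels $\Psi_{j,\bn}$ are compactly supported, form a Riesz basis of $V$ biorthogonal to the selected samples, and satisfy
$$\Psi_{j,\bn+L\bk}=\Psi_{j,\bn}(\cdot-L\bk).$$
If $\rho\ge1$ is an integer such that $\mu_j(\psi_l(\cdot-\bk))=0$ for all $j,l$ and $|\bk|_\infty>\rho$, one can take $L\le(2r\rho+1)^{\kappa_d}$.
\end{thm}
\begin{IEEEproof}
Let $\mathcal Ty$ denote the right side of \eqref{eq:local}. The operator $\mathcal T:\ell^2\to V$ is bounded, because the kernels are compactly supported, and $\mathcal T\mathcal Y=\Id$. Hence $\mathsf E=\mathcal Y\mathcal T$ is idempotent. Its entries are $\mu_j(\psi_l(\cdot+\bn-\bk))$. By locality it comes from a Laurent matrix $E$, and $E^2=E$.

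The rank of $E(\bzeta)$ equals its trace, so it is constant on the connected set $\C_*^d$. To find its value, represent $\mathcal Y$ and $\mathcal T$ by bounded matrix functions on $\T^d$, using the coefficients in \eqref{eq:f}. Their products in the two orders are $E$ and the $r\times r$ identity, almost everywhere. So the rank is $r$.

Theorem~\ref{thm:select} and \eqref{eq:width} give a row basis $S$ of $E$ with the stated period. Lemma~\ref{lem:inverse}(b), with $B=\Id$, gives a periodic banded $\mathsf U$ such that
$$\mathsf U\mathsf E_S=\mathsf E,\qquad \mathsf E_S\mathsf U=\Id.$$
Since $\mathsf E\mathcal Y=\mathcal Y$, we have $\mathcal Y_S=\mathsf E_S\mathcal Y$. Consequently,
$$(\mathcal T\mathsf U)\mathcal Y_S=\mathcal T\mathsf E\mathcal Y=\Id,\qquad
\mathcal Y_S(\mathcal T\mathsf U)=\mathsf E_S\mathsf U=\Id.$$
Thus $\mathcal Y_S$ is an isomorphism with inverse $\mathcal T\mathsf U$. Let the $\Psi_{j,\bn}$ be the images of the unit sequences under this inverse. Each is a finite combination of shifts of the $\psi_l$, and the remaining assertions follow.
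\end{IEEEproof}

\begin{rem}\label{rem:fir}
Suppose that an $N\times r$ polyphase matrix $A$ has rank $r$ on all of $\C_*^d$. Then $ABA=A$ forces $BA=\Id$. For a periodic row basis $S$, Lemma~\ref{lem:inverse}(b) shows that $\mathsf B\mathsf U$ is a two-sided banded inverse of $\mathsf A_S$. Thus every FIR analysis bank with an FIR left inverse contains, on a coarser lattice, a critically sampled bank with an FIR inverse. This is consistent with \cite{LFD}, because the selected polyphase matrix is far from generic.
\end{rem}

The next theorem identifies the spaces to which Theorem~\ref{thm:main} applies, and shows that point samples suffice in them.

\begin{thm}[\bf Local Lagrange interpolation]\label{thm:lagrange}
Let $V\subset L^2(\R^d)$ have $r$ stable generators and consist of continuous functions. The following are equivalent.
\begin{enumerate}
\item[(a)] $V$ has a local reconstruction formula, with any finite number of channels.
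\item[(b)] $V$ has $r$ compactly supported generators with linearly independent shifts.
\item[(c)] For some $L$ there is a complete interpolating set
$$\Lambda=\{\blam_1,\dots,\blam_{rL^d}\}+L\Z^d$$
whose Lagrange functions $\Psi_{\blam}\in V$, defined by $\Psi_{\blam}(\blam')=\delta_{\blam,\blam'}$, are compactly supported.
\end{enumerate}
If the generators in (b) are supported in $[0,\rho]^d$ with $\rho\in\mathbb N$, one can take $L\le(r\rho+1)^{\kappa_d}$.
\end{thm}
\begin{IEEEproof}
(a)$\Rightarrow$(b). Let $E$ be the idempotent from the preceding proof. Finitely generated projective $R$-modules are free \cite{Swan}. Hence $E=AB$ for Laurent matrices with $BA$ equal to the $r\times r$ identity. It follows that $\mathcal T\mathsf A$ and $\mathsf B\mathcal Y$ are mutually inverse maps between $\ell^2(\Z^d)^r$ and $V$, and they commute with shifts.

The first map supplies $r$ compactly supported stable generators, and the second computes their coefficients by local functionals. Suppose that a sum \eqref{eq:f} in these generators vanishes. Truncating it to a large cube gives an element of $V$ that vanishes on any prescribed ball. By locality, any prescribed coefficient is zero.

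(b)$\Rightarrow$(c). After integer translations, the generators are supported in some cube $[0,\rho]^d$. For $\btau\in[0,1)^d$, the channel $f(\btau)$ has the polyphase row
$$v_{\btau}=\Big(\sum_{\bk}\phi_i(\btau-\bk)\bz^{\bk}\Big)_{i\in[r]}.$$
Its exponents lie in $[-\rho,0]^d$, so these rows span a finite-dimensional space. Choose distinct points $\btau_1,\dots,\btau_N$ whose rows span it, and let $A$ have these rows.

If $A(\bzeta)\eta=0$ with $\eta\in\C^r$, then $v_{\btau}(\bzeta)\eta=0$ for every $\btau$. This says that
\begin{equation}\label{eq:dep}
\sum_{i,\bk}\eta_i\bzeta^{\bk}\phi_i(\cdot-\bk)=0.
\end{equation}
Linear independence gives $\eta=0$, so $A$ has constant rank $r$. Apply Theorem~\ref{thm:select}, \eqref{eq:width} and Remark~\ref{rem:fir}, and take $\Lambda=\{\btau_j+\bn:(j,\bn)\in S\}$. The Lagrange functions have finitely supported coefficients, because $\mathsf A_S^{-1}$ is banded.

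(c)$\Rightarrow$(a). Average the Lagrange expansions on the sets $\Lambda+\bk$, $\bk\in\{0,\dots,L-1\}^d$. This gives \eqref{eq:local} with channels $f(\blam_j)$ and kernels $L^{-d}\Psi_{\blam_j}$.
\end{IEEEproof}

\begin{rem}
Condition (b) holds for continuous box splines with a unimodular direction matrix \cite{BHR}. It also holds for every continuous compactly supported scaling function that is orthonormal or has a compactly supported biorthogonal partner. For each such function, in any dimension, scaling coefficients and critical-rate point samples can be converted into each other exactly by FIR filters. No independence of the shifts on individual cells is required.
\end{rem}

\subsection{Illustrative Examples}
\begin{example}[\bf A non-separable generator]
Let $\phi$ be the piecewise linear hat function on the planar mesh with directions $(1,0)$, $(0,1)$ and $(1,1)$. Sampling at the edge midpoints gives
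$$v_1=\frac{1+z_2}2,\quad v_2=\frac{1+z_1}2,\quad v_3=\frac{1+z_1z_2}2.$$
These polynomials have no common zero, but any two of them have one on $\T^2$. So the system is threefold oversampled, and no whole channel can be dropped.

With $u=z_2$, the module $Q\cong R/v_1R$ is obtained by setting $u=-1$. There $v_2$ and $v_3$ become $(1\pm z_1)/2$, whose even shifts form a basis. We keep these shifts and remove $v_1$ on every second level, a smaller spacing than the general proof uses. The result is
$$\Lambda=\big\{(0,\tfrac12),\ (1,\tfrac12),\ (\tfrac12,0),\ (\tfrac12,\tfrac12)\big\}+2\Z^2.$$
The four samples in one period are one half of
$$c_{00}+c_{01},\quad c_{10}+c_{11},\quad c_{00}+c_{10},\quad c_{00}+c_{11}.$$
They determine the four coefficients involved, so reconstruction is local at the critical rate.
\end{example}

\begin{example}[\bf The period must grow]\label{ex:period}
Let $\bzeta_j$, $j\in[\rho^d]$, be the points of $\T^d$ whose coordinates are $\rho$th roots of unity. Choose $g_j\in C_c^\infty((0,1)^d)$ of unit norm with disjoint supports. With $\bk$ ranging over $\{0,\dots,\rho-1\}^d$, put
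$$\phi=\rho^{-d}\sum_{j,\bk}\bzeta_j^{\bk}g_j(\cdot-\bk),\qquad
v_j=\rho^{-d}\sum_{\bk}\bzeta_j^{\bk}\bz^{-\bk}.$$
The discrete Parseval identity gives $\sum_j|v_j|^2=1$ on $\T^d$. Hence $\phi$ has orthonormal shifts. It is supported in $[0,\rho]^d$, so Theorem~\ref{thm:lagrange} applies.

The polyphase row of any value or derivative sample is a constant multiple of a shift of one $v_j$. Moreover, $v_j(\bzeta_l)=\delta_{jl}$. A periodic scheme of such samples with fewer than $\rho^d$ channels misses some index $l$. It then annihilates $c[\bk]=\bzeta_l^{\bk}$, so its polyphase matrix loses rank on the torus and it is unstable. Every critical scheme of values and derivatives therefore has $L\ge\rho$.
\end{example}

\begin{rem}\label{rem:cond}
Oversampling can still improve the conditioning. For small $\varepsilon>0$, the rows $v_1=1+\varepsilon z$ and $v_2=1+2\varepsilon z$ form a nearly tight system with $2v_1-v_2=1$. A row basis must contain both rows at some site. Otherwise every nonzero combination of its rows would have at least two terms. Its condition number is therefore at least of order $1/\varepsilon$. So Theorem~\ref{thm:main} cannot come with a condition-number bound that depends only on the supports and the norms of $\mathcal Y$ and $\mathcal T$.
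\end{rem}

\section{Stable and Iterative Reconstruction at the Critical Rate}
A stable system need not have a local reconstruction formula, because its polyphase matrix may lose rank off the torus. In this section we ask only for stability at the critical rate.

\subsection{Stable Systems in the Plane}
\begin{thm}\label{thm:plane}
Let $d\le2$, and let $V$ have finitely many compactly supported stable generators. Every stable system of local channels contains a periodic critical set, whose synthesis kernels have exponentially decaying coefficients in \eqref{eq:f}. In particular, if the generators are continuous, then $V$ has a periodic complete interpolating set.
\end{thm}
\begin{IEEEproof}
Let $A$ be the polyphase matrix \eqref{eq:poly}, with row module $F^\circ\subset R^r$. Call $q\in R$ \emph{admissible} if it has no zero on $\T^d$. For any $L$, an admissible $q$ divides an admissible Laurent polynomial in $z_1^L,\dots,z_d^L$, namely the product of its rotations by $L$th roots of unity.

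We first find a periodic set $S$ of independent rows and an admissible $q_1$ such that
\begin{equation}\label{eq:claim}
q_1F^\circ\subset\operatorname{span}\{\bz^{\bn}v_j:(j,\bn)\in S\}.
\end{equation}

In one variable, the row module of any Laurent matrix is free. Written in a module basis, the rows form a matrix of constant rank. By Theorem~\ref{thm:select}, \emph{every} Laurent matrix in one variable therefore has a periodic row basis. This gives \eqref{eq:claim} for $d=1$, with $q_1=1$.

Let $d=2$, and let $F\supset F^\circ$ be the double dual of $F^\circ$ as an $R$-module. For $r=1$, this is the ideal generated by the greatest common divisor of the $v_j$. We use two standard facts \cite{Eisenbud}. First, the dual of a finitely generated module is the kernel of a map between free modules. Since $R$ has global dimension two, $F$ is projective. Second, $F$ and $F^\circ$ have the same localization wherever $F^\circ$ is locally free. This includes all primes of height at most one and, by stability, all points of $\T^2$. Hence $F/F^\circ$ is supported on a finite set $Z\subset\C_*^2\setminus\T^2$.

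Realize $F$ as a direct summand of a free module, and extend $v_1,\dots,v_N$ to a finite generating set of $F$. These generators are the rows of a matrix of constant rank $r$. Apply Section~\ref{sec:reduce} to this matrix, choosing the first $r$ rows among the original ones.

The new variables are $z'=z_1z_2^{-b}$ and $u=z_2$. At each point of $Z$, the equality $|z'|=1$ holds for at most one $b$. Choose $b$ to avoid these values. By the Nullstellensatz, some power $q_1$ of
$$\prod_{\bzeta\in Z}\big(z'-\zeta_1\zeta_2^{-b}\big)$$
satisfies $q_1F\subset F^\circ$, and it is admissible. Choose a periodic column basis $D$ of $H$. Replacing $q_1$ by a multiple, we may assume that it is a polynomial in $(z')^{L_D}$.

Let $C$ be a periodic row basis of the submatrix of $H$ that comes from $v_1,\dots,v_N$. It exists by the one-variable case. By the argument for Lemma~\ref{lem:jump}(c), the corresponding arrays form a basis of $JF^\circ$. Define $S$ by \eqref{eq:S}; it uses only original rows. By Lemma~\ref{lem:cut}(a) and (b), these rows are independent, and their span is $\Theta^{-1}(\bigoplus_kJF^\circ)$. For $x\in F$, Lemma~\ref{lem:cut}(c) gives
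$$\Theta(q_1x)=q_1\Theta x\in\bigoplus_kJF^\circ.$$
This proves \eqref{eq:claim}.

Now let $q_0$ be the Laurent polynomial that equals $\sum_I|\det A_I|^2$ on $\T^d$. It is admissible, and Cramer's rule gives $q_0R^r\subset F^\circ$. Let $L$ be a period of $S$, and let $q$ be an admissible multiple of $q_0q_1$ in $\C[z_1^{\pm L},\dots,z_d^{\pm L}]$. Over this subring, $R^r$ is free of rank $rL^d$. The polyphase matrix $\Phi$ of $S$ has independent rows, and \eqref{eq:claim} gives a Laurent matrix $U$ with $U\Phi=q\,\Id$. Hence $\Phi$ is square, and $\Phi^{-1}=U/q$ is analytic near the torus. This proves criticality and exponential decay.

For the last assertion, choose $\btau_1,\dots,\btau_N$ as in the proof of Theorem~\ref{thm:lagrange}. A loss of rank at $\bzeta\in\T^d$ would give \eqref{eq:dep} with $\eta\ne0$. Truncating that sum to a cube of side $n$ gives a function with squared norm $O(n^{d-1})$, while the squared norm of its coefficients is of order $n^d$. This contradicts the stability of the generators. So the point samples form a stable system, and the first assertion applies.
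\end{IEEEproof}

Compact support cannot be weakened to exponential decay in Theorem~\ref{thm:plane}. The obstruction below is the one known for Wannier functions \cite{Thouless}.

\begin{example}
Let $\Pi$ be a real-analytic map of degree one from $\T^2$ to the sphere of rank-one orthogonal projections in $\C^2$. Let $A$ be the $4\times2$ matrix obtained by stacking $\Pi$ and $\Id-\Pi$. Its Fourier coefficients $a_{ji}[\bk]$ decay exponentially. With four functions $g_j$ as in Example~\ref{ex:period}, put
$$\phi_i=\sum_{j,\bk}a_{ji}[\bk]\,g_j(\cdot+\bk),\qquad i=1,2.$$
These generators are smooth and decay exponentially. Since $A^*A=\Id$, their shifts are orthonormal, and sampling at one point where each $g_j$ is nonzero gives a stable system. Every value or derivative sample corresponds to a multiple of a shifted row of $A$.

Suppose that a scheme of such samples with period $L$ is critical. Its polyphase matrix is continuous, so it is invertible everywhere on the torus. Each of its $2L^2$ rows lies in the row space of the polyphase form of $\Pi$ or in that of $\Id-\Pi$. Both spaces have dimension $L^2$. Hence exactly $L^2$ rows lie in the first, and they trivialize this vector bundle.

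The pullback of that bundle under $\bz\mapsto(z_1^L,z_2^L)$ is a direct sum of $L^2$ translates of the row bundle of $\Pi$. It has Chern number $\pm L^2\ne0$, a contradiction. So no periodic scheme of values and derivatives is critical for this space.
\end{example}

\subsection{Generic Generators and Irregular Samples}
Let $\mathcal W$ be the Wiener amalgam space of continuous functions on $\R^d$ with finite norm
$$\|\phi\|_{\mathcal W}=\sum_{\bk\in\Z^d}\ \sup_{\mathbf t\in[0,1]^d}|\phi(\mathbf t+\bk)|.$$
Let $\mathcal O$ be the set of stable generators $\phi\in\mathcal W$ whose space has a periodic complete interpolating set. Such a set has density exactly one. The second part of the next theorem uses the standard oscillation argument of \cite{AF,AG}.

\begin{thm}\label{thm:generic}
In every dimension, $\mathcal O$ is open and dense in $\mathcal W$.

Let $\phi\in\mathcal O$, with periodic complete interpolating set $\Lambda$ and Lagrange functions $\Psi_{\blam}$, and let $0<\theta<1$. There is $\delta>0$ such that every set meeting all open balls of radius $\delta$ contains a complete interpolating set $\{\mathbf x_{\blam}\}_{\blam\in\Lambda}$ with $|\mathbf x_{\blam}-\blam|<\delta$. With $\mathcal Af=\sum_{\blam}f(\mathbf x_{\blam})\Psi_{\blam}$, the iteration
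$$f_0=\mathcal Af,\qquad f_{\nu+1}=f_\nu+\mathcal A(f-f_\nu)$$
satisfies $\|f-f_\nu\|\le\theta^{\nu+1}\|f\|$ for every $f\in V$.
\end{thm}
\begin{IEEEproof}
Fix a periodic set $\Lambda$. By Schur's test, the matrix $(g(\blam-\bk))_{\blam,\bk}$ has norm at most $C_\Lambda\|g\|_{\mathcal W}$. The map $c\mapsto\sum_{\bk}c[\bk]g(\cdot-\bk)$ from $\ell^2$ to $L^2$ has norm at most $\|g\|_{\mathcal W}$. Invertibility and lower bounds persist under small perturbations, so $\mathcal O$ is open.

For density, it suffices to approximate a continuous compactly supported $\phi$. Choose distinct points $\btau_0,\dots,\btau_d$ in $(0,1)^d$ and functions $h_j\in C_c^\infty((0,1)^d)$ with $h_j(\btau_l)=\delta_{jl}$. The $d+1$ Laurent polynomials $v_{\btau_j}$ are algebraically dependent. Hence the image of $(v_{\btau_0},\dots,v_{\btau_d})$ lies in an algebraic hypersurface of $\C^{d+1}$. Choose an arbitrarily small vector $(\varepsilon_j)$ outside it.

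At the points $\btau_j$, the generator $\phi-\sum_j\varepsilon_jh_j$ has the rows $v_{\btau_j}-\varepsilon_j$. These have no common zero in $\C_*^d$. A Laurent left inverse therefore recovers every coefficient sequence from the samples, so the shifts are linearly independent. By Theorem~\ref{thm:lagrange}, this generator belongs to $\mathcal O$.

Finally, put $\osc_\delta\phi(\mathbf t)=\sup_{|\mathbf h|\le\delta}|\phi(\mathbf t+\mathbf h)-\phi(\mathbf t)|$. Uniform continuity and dominated convergence give $\|\osc_\delta\phi\|_{\mathcal W}\to0$ as $\delta\to0$. Choose $\mathbf x_{\blam}$ in the given set within distance $\delta$ of $\blam$; for small $\delta$ these points are distinct. Since
$$f-\mathcal Af=\sum_{\blam}\big(f(\blam)-f(\mathbf x_{\blam})\big)\Psi_{\blam},$$
Schur's test gives $\|\Id-\mathcal A\|\le C\|\osc_\delta\phi\|_{\mathcal W}$, with $C$ depending only on $\phi$ and $\Lambda$. For small $\delta$ this is at most $\theta$. Then $\mathcal A$ is invertible on $V$. As the $\Psi_{\blam}$ form a Riesz basis, sampling at the $\mathbf x_{\blam}$ is an isomorphism onto $\ell^2(\Lambda)$. The error bound follows from $f-f_\nu=(\Id-\mathcal A)^{\nu+1}f$.
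\end{IEEEproof}

\section{Conclusion}
For finitely and stably generated shift-invariant spaces, a local reconstruction formula at any rate contains one at the critical rate, in every dimension. The price is a longer period, a pattern that need not be a Cartesian product of shifts and derivative orders, and possibly worse conditioning. For compactly supported generators in at most two dimensions, stable local systems can be thinned in the same way, with exponentially decaying kernels.

Two questions remain open. We have not proved Theorem~\ref{thm:plane} for $d\ge3$, where the exceptional set $Z$ can contain curves and the choice of direction in the proof can fail. Also, for a single generator with linearly independent shifts and support in $[0,\rho]^d$, the worst-case period lies between $\rho$ and $(\rho+1)^{\kappa_d}$, and its true order is not determined here.

\end{document}
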